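\documentclass[11pt]{amsart}
\usepackage[left=3cm, right=3cm, top=3cm, bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=red,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title[Elementary Duality for the Connection Beckmann Problem]{On an Elementary Proof of Duality for the Beckmann Problem on Connection Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short and self-contained proof of the theorem of Robertson, Kohli, Mishne, and Cloninger on strong duality and duality correspondence for the relaxed-regularized Beckmann problem on a connection graph. The correspondence is proved first, by differentiating the dual objective. Strong duality then follows from it, because a bounded dual objective acquires a maximizer as soon as the relaxation parameter is increased. The proof uses no constraint qualification, separation theorem, or minimax theorem, and it needs no separate argument for infeasible problems. Duality for the unregularized problem is obtained as a consequence.
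\end{abstract}

\keywords{connection graph, optimal transport, strong duality, quadratic regularization}
\subjclass[2020]{90C46, 90C25, 05C21, 05C50}

\maketitle

\section{Introduction and Related Work}\label{sec:introduction}

Optimal transport compares two distributions by the least cost of turning one into the other. On a graph with its shortest path metric, this cost is the value of a minimum cost flow problem, the discrete form of Beckmann's model~\cite{Beckmann,PC}. Essid and Solomon~\cite{ES} studied the effect of adding a quadratic term to the cost. The dual problem then has no constraints, and the optimal flow can be read off from an optimal potential. Vector-valued flow problems were treated by Ryu, Chen, Li, and Osher~\cite{RCLO}.

A connection graph carries an orthogonal matrix on every edge, which plays the role of parallel transport~\cite{SW,CZK}. Robertson, Kohli, Mishne, and Cloninger~\cite{RKMC} brought the Beckmann problem to this setting. Two vector fields need not be joined by any flow there, so they also allow the divergence constraint to fail by at most $\delta$ in each coordinate. Their main result~\cite[Theorem 3.3]{RKMC} identifies the dual of this relaxed-regularized problem, asserts that there is no duality gap, and recovers the optimal flow from any optimal potential. The last property is called \textit{duality correspondence}.

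The difficulty in this theorem is the absence of a gap. In~\cite{RKMC}, as in~\cite{ES}, the feasible case is referred to Slater's theorem in its refined form for affine constraints~\cite[Eq.~(5.27)]{BV}. The infeasible case needs a second argument, and the one given in~\cite{RKMC} requires repair (see Example~\ref{ex:infeasible}). One can instead cover both cases by quoting the Fenchel--Rockafellar theorem~\cite[\S31]{Rockafellar}, as Pouchol, Tr\'elat, and Zhang~\cite[Proposition 2.1]{PTZ} do for a related problem with a tolerance. On either route, the work is done by a general duality theorem, whose standard proof separates two convex sets and shows that the separating hyperplane is not vertical. For linear programs, Korman, McCann, and Seis~\cite{KMS} avoid separation by introducing a penalized pair of problems, proving a duality theorem for that pair, and passing to the limit.

In this paper we show that the Beckmann problem needs neither a general theorem nor an auxiliary pair of problems. We use two known ideas. The first is that a stationary point of a smooth dual objective yields a feasible primal point with zero gap. Lai and Yin~\cite[\S2]{LY} note this for quadratically augmented $\ell_1$ minimization under equality constraints; see~\cite{ZCY} for general norms and~\cite{BCG} for dual objectives with an $\ell_1$ term. The second is that subtracting $\varepsilon$ times a norm from a continuous function that is bounded above produces a maximizer. This is the elementary finite-dimensional case of the idea behind Ekeland's principle~\cite{Ekeland}, and it underlies Hiriart-Urruty's proof of Gordan's theorem (see~\cite[\S\S2.1--2.2]{BL}). Fabre, Puel, and Zuazua~\cite{FPZ} use such a term in a dual functional to construct controls with error at most $\varepsilon$. What we add is the observation that, for the problem of~\cite{RKMC}, this perturbation only changes the parameter $\delta$. One part of the theorem therefore proves the other.

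\subsection{Summary of Main Results}

Our main contribution is a new proof of~\cite[Theorem 3.3]{RKMC}, stated below as Theorem~\ref{thm:main}. It holds for every $\lambda>0$ and $\delta\geq 0$ and for all data, feasible or not. Write $D_\delta$ for the dual objective. One differentiation turns a maximizer of $D_\delta$ into a feasible flow whose cost is $\max D_\delta$. The identity
\begin{align}\label{eq:shift}
D_{\delta+\varepsilon}(\phi)=D_\delta(\phi)-\varepsilon\|\phi\|_1
\end{align}
shows that $D_{\delta+\varepsilon}$ has a maximizer whenever $D_\delta$ is bounded above, and letting $\varepsilon\to0$ closes the gap. The only tools are the Cauchy--Schwarz inequality, the chain rule, and the compactness of closed bounded sets.

We also deduce the unregularized duality theorem~\cite[Theorem 3.1]{RKMC} (Theorem~\ref{thm:unregularized}). For completeness we include the spanning tree proof of the feasibility theorem~\cite[Theorem 2.2]{RKMC} (Theorem~\ref{thm:feasibility}). No result of~\cite{RKMC} is used in any proof.

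\subsection{Organization of this paper}

Sections~\ref{subsec:preliminaries} and~\ref{subsec:transport} fix the notation and state the two transport problems. Section~\ref{sec:feasibility} treats feasibility and is independent of the rest. The main proof is contained in Section~\ref{subsec:rr}, and the unregularized problem follows in Section~\ref{subsec:unregularized}. Section~\ref{sec:examples} gives two examples which compare the proof with the original one. Appendix~\ref{sec:appendix} proves a supplementary statement on dual attainment.

\subsection{Graph theory preliminaries}\label{subsec:preliminaries}

We keep the notation of~\cite{RKMC}. Let $G=(V,E,w)$ be a connected graph on $V=\{1,\dotsc,n\}$, $n\geq2$, with edge weights $w(e)>0$. Let $E'$ be the set of pairs $(i,j)$ with $\{i,j\}\in E$ and $i<j$.

\begin{definition}
A \textit{connection graph} $(G,\sigma)$ consists of $G$ and a matrix $\sigma_{ij}$ in the orthogonal group $\mathbb{O}(d)$ for every $(i,j)\in E'$. We put $\sigma_{ji}=\sigma_{ij}^{-1}$. \textit{Switching} by a map $\tau:V\to\mathbb{O}(d)$ produces the connection $\sigma^\tau_{ij}=\tau(i)^{-1}\sigma_{ij}\tau(j)$.
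\end{definition}

Vector fields and potentials belong to the space $\ell(V;\R^d)$ of maps $V\to\R^d$, and flows belong to $\ell(E';\R^d)$. The inner product and the norms $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ on these spaces are taken over all scalar coordinates. The connection incidence matrix $B:\ell(E';\R^d)\to\ell(V;\R^d)$ is determined by
\begin{align}
(B^\top\phi)(e)=\phi(i)-\sigma_{ij}\phi(j),\qquad e=(i,j)\in E'.
\end{align}
We write $t_+=\max\{t,0\}$ and set $\inf\emptyset=+\infty$.

\subsection{Vector-valued optimal transport on connection graphs}\label{subsec:transport}

Fix $\alpha,\beta\in\ell(V;\R^d)$ and put $c=\alpha-\beta$. The Beckmann problem on $(G,\sigma)$ is
\begin{align}\label{eq:beckmann}
\W_1^\sigma(\alpha,\beta)=\inf\Big\{\sum_{e\in E'}w(e)\|J(e)\|_2 : BJ=c\Big\}.
\end{align}
For $\lambda>0$ and $\delta\geq0$, its relaxed-regularized version is
\begin{align}\label{eq:primal}
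\W_1^{\sigma,\delta,\lambda}(\alpha,\beta)=\inf\big\{F(J):\|BJ-c\|_\infty\leq\delta\big\},
\end{align}
where the cost of a flow is
\begin{align}
F(J)=\sum_{e\in E'}w(e)\|J(e)\|_2+\frac{\lambda}{2}\|J\|_2^2.
\end{align}

\section{Feasibility for the Beckmann problem on connection graphs}\label{sec:feasibility}

The next statement applies in particular when every component of $\alpha$ and of $\beta$ is a probability density, which is the case considered in~\cite[Theorem 2.2]{RKMC}. The suggestion to prove it with a spanning tree is made in that paper.

\begin{theorem}\label{thm:feasibility}
There is a map $\tau:V\to\mathbb{O}(d)$ such that $\W_1^{\sigma^\tau}(\alpha,\beta)<\infty$ for all $\alpha,\beta\in\ell(V;\R^d)$ with $\sum_i\alpha(i)=\sum_i\beta(i)$.
\end{theorem}

\begin{proof}
Root a spanning tree at node $1$. Set $\tau(1)=I_d$, and set $\tau(i)=\sigma_{ij}\tau(j)$ when $j$ is the parent of $i$. Then $\sigma^\tau=I_d$ on the tree. For $i\neq1$, send the vector $c(i)$ along the tree path from $i$ to $1$, changing its sign on edges traversed against their orientation. The incidence matrix of $\sigma^\tau$ maps this flow to the field equal to $c(i)$ at $i$, to $-c(i)$ at $1$, and to zero elsewhere. Since $\sum_i c(i)=0$, these fields add up to $c$.
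\end{proof}

From now on $\sigma$, $\alpha$, and $\beta$ are arbitrary, and feasibility is not assumed.

\section{Duality for the Beckmann problem on connection graphs}\label{sec:duality}

We begin with the regularized problem, where the dual objective can be differentiated, and then let $\lambda$ tend to zero.

\subsection{Duality for the relaxed-regularized Beckmann problem}\label{subsec:rr}

For a potential $\phi\in\ell(V;\R^d)$, define
\begin{align}
Q(\phi)&=\frac{1}{2\lambda}\sum_{e\in E'}\big(\|(B^\top\phi)(e)\|_2-w(e)\big)_+^2,\\
D_\delta(\phi)&=\langle\phi,c\rangle-\delta\|\phi\|_1-Q(\phi),\\
J_\phi(e)&=\left(\frac{\|(B^\top\phi)(e)\|_2-w(e)}{\lambda}\right)_+\frac{(B^\top\phi)(e)}{\|(B^\top\phi)(e)\|_2},
\end{align}
where $J_\phi(e)=0$ if $(B^\top\phi)(e)=0$.

\begin{theorem}[{\cite[Theorem 3.3]{RKMC}}]\label{thm:main}
For all $\alpha,\beta\in\ell(V;\R^d)$, $\lambda>0$, and $\delta\geq0$, the following hold.
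\begin{enumerate}[label=(\roman*)]
\item The Lagrangian dual of~\eqref{eq:primal} is $\sup_\phi D_\delta(\phi)$.
\item If $\phi$ maximizes $D_\delta$, then $J_\phi$ is the unique solution of~\eqref{eq:primal}, and $F(J_\phi)=D_\delta(\phi)$.
\item Strong duality holds: $\W_1^{\sigma,\delta,\lambda}(\alpha,\beta)=\sup_\phi D_\delta(\phi)$ in $[0,+\infty]$.
\end{enumerate}
\end{theorem}

\begin{proof}
\underline{Step \textit{(i)}}: Take any flow $J$ and potential $\phi$. On an edge $e$, write $x=J(e)$, $y=(B^\top\phi)(e)$, and $a=(\|y\|_2-w(e))_+$. By Cauchy--Schwarz and completing the square,
\begin{align}
\langle y,x\rangle-w(e)\|x\|_2-\frac{\lambda}{2}\|x\|_2^2\;\leq\; a\|x\|_2-\frac{\lambda}{2}\|x\|_2^2\;\leq\;\frac{a^2}{2\lambda}.
\end{align}
Equality holds throughout exactly when $\|x\|_2=a/\lambda$ and $x$ is a nonnegative multiple of $y$, that is, when $x=J_\phi(e)$. Summing over the edges gives $\langle\phi,BJ\rangle-F(J)\leq Q(\phi)$, or
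\begin{align}\label{eq:basic}
D_\delta(\phi)\leq F(J)+\langle\phi,c-BJ\rangle-\delta\|\phi\|_1,\quad\text{with equality if and only if }J=J_\phi.
\end{align}
With multipliers $\xi_\pm\geq0$ for the constraints $\pm(c-BJ)\leq\delta\mathbf{1}$ and with $\phi=\xi_+-\xi_-$, the Lagrangian is $F(J)+\langle\phi,c-BJ\rangle-\delta\langle\xi_++\xi_-,\mathbf{1}\rangle$. For fixed $\phi$ the least value of $\langle\xi_++\xi_-,\mathbf{1}\rangle$ is $\|\phi\|_1$, so~\eqref{eq:basic} proves \textit{(i)}. A feasible $J$ has $\langle\phi,c-BJ\rangle\leq\delta\|\phi\|_1$, so~\eqref{eq:basic} also gives
\begin{align}\label{eq:weak}
D_\delta(\phi)\leq F(J)\quad\text{for every feasible }J,\text{ strictly unless }J=J_\phi.
\end{align}

\underline{Step \textit{(ii)}}: The function $t\mapsto t_+^2$ has derivative $2t_+$, and $y\mapsto(\|y\|_2-w(e))_+^2$ vanishes near $y=0$. Hence $Q$ is differentiable, and $\nabla Q(\phi)=BJ_\phi$ by the chain rule. Let $\phi$ maximize $D_\delta$ and put $r=c-BJ_\phi$. For any $v\in\ell(V;\R^d)$, the triangle inequality gives
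\begin{align}
0\geq D_\delta(\phi+tv)-D_\delta(\phi)\geq t\big(\langle v,r\rangle-\delta\|v\|_1\big)+o(t)\qquad\text{as }t\downarrow0.
\end{align}
Thus $\langle v,r\rangle\leq\delta\|v\|_1$ for all $v$, so $\|r\|_\infty\leq\delta$ and $J_\phi$ is feasible. The derivative of $t\mapsto D_\delta(t\phi)$ vanishes at $t=1$, so $\langle\phi,r\rangle=\delta\|\phi\|_1$. The equality case of~\eqref{eq:basic} now reads $D_\delta(\phi)=F(J_\phi)$. By~\eqref{eq:weak}, every other feasible flow costs more.

\underline{Step \textit{(iii)}}: Let $M=\sup D_\delta\geq D_\delta(0)=0$. By~\eqref{eq:weak} we have $M\leq\W_1^{\sigma,\delta,\lambda}(\alpha,\beta)$, and for the reverse inequality we may assume $M<\infty$. For $\varepsilon>0$, identity~\eqref{eq:shift} gives $D_{\delta+\varepsilon}(\phi)\leq M-\varepsilon\|\phi\|_1$. The continuous function $D_{\delta+\varepsilon}$ therefore attains its maximum. Part \textit{(ii)}, applied with $\delta+\varepsilon$ in place of $\delta$, yields a flow $J^\varepsilon$ with
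\begin{align}
\|BJ^\varepsilon-c\|_\infty\leq\delta+\varepsilon\qquad\text{and}\qquad F(J^\varepsilon)=\max D_{\delta+\varepsilon}\leq M.
\end{align}
The set $\{J:F(J)\leq M\}$ is compact, so these flows have a limit point as $\varepsilon\downarrow0$. It is feasible for~\eqref{eq:primal} and costs at most $M$.
\end{proof}

Step \textit{(iii)} constructs a feasible flow from the sole assumption that the dual objective is bounded above. This is why infeasible problems need no argument of their own.

\begin{remark}\label{rmk:general}
The proof applies to any matrix $B$. It also makes no use of the polyhedral shape of the constraint, apart from the sentences identifying the Lagrangian. In particular, parts \textit{(ii)} and \textit{(iii)} keep their proofs if $\|\cdot\|_\infty$ in~\eqref{eq:primal} and $\|\cdot\|_1$ in $D_\delta$ are replaced by $\|\cdot\|_p$ and $\|\cdot\|_q$, where $1\leq p,q\leq\infty$ and $1/p+1/q=1$.
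\end{remark}

As in~\cite{RKMC}, the theorem does not assert that a dual maximizer exists. Slater's theorem supplies one as a by-product, so we note that this too can be proved directly. The proof is in Appendix~\ref{sec:appendix}, and nothing else depends on it.

\begin{proposition}\label{prop:attainment}
If~\eqref{eq:primal} is feasible, then $D_\delta$ attains its supremum.
\end{proposition}

\subsection{Duality for the unregularized Beckmann problem}\label{subsec:unregularized}

\begin{theorem}[{\cite[Theorem 3.1]{RKMC}}]\label{thm:unregularized}
For all $\alpha,\beta\in\ell(V;\R^d)$ we have, in $[0,+\infty]$,
\begin{align}
\W_1^\sigma(\alpha,\beta)=\sup\big\{\langle\phi,c\rangle:\|(B^\top\phi)(e)\|_2\leq w(e)\text{ for all }e\in E'\big\}.
\end{align}
\end{theorem}

\begin{proof}
Call the supremum $S$. If $BJ=c$ and $\phi$ satisfies the constraints, then $\langle\phi,c\rangle=\langle B^\top\phi,J\rangle\leq\sum_e w(e)\|J(e)\|_2$. Hence $S\leq\W_1^\sigma(\alpha,\beta)$.

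For the converse, assume $S<\infty$ and put $w_0=\min_e w(e)$. Given any $\phi$, let $t\geq0$ be least such that $\phi/(1+t)$ satisfies the constraints. Then $\langle\phi,c\rangle\leq(1+t)S$. If $t>0$, some edge has $\|(B^\top\phi)(e)\|_2=(1+t)w(e)$, so in all cases $Q(\phi)\geq w_0^2t^2/(2\lambda)$. Therefore
\begin{align}
D_0(\phi)\leq S+tS-\frac{w_0^2t^2}{2\lambda}\leq S+\frac{\lambda S^2}{2w_0^2}.
\end{align}
By Theorem~\ref{thm:main}, $\W_1^\sigma(\alpha,\beta)\leq\W_1^{\sigma,0,\lambda}(\alpha,\beta)\leq S+\lambda S^2/(2w_0^2)$. Now let $\lambda\downarrow0$.
\end{proof}

\section{Examples}\label{sec:examples}

In both examples $G$ is a single edge of weight one with the trivial connection. A flow is then one vector $x\in\R^d$, and $Bx=(x,-x)$.

\begin{example}[An infeasible problem]\label{ex:infeasible}
When~\eqref{eq:primal} is infeasible, the proof in~\cite{RKMC} seeks to make the dual objective large along multiples of the orthogonal projection $\psi$ of $c$ onto $\ker(B^\top)$. This can fail for multiples of either sign. Take $d=2$ and $c(1)=c(2)=(2,1)^\top$, so that $\psi=c$. Since
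\begin{align}
\|Bx-c\|_\infty=\max\{2+|x_1|,\,1+|x_2|\},
\end{align}
the problem is infeasible for $\delta<2$. Yet for $5/3\leq\delta<2$ we have
\begin{align}
D_\delta(t\psi)=10t-6\delta|t|\leq0\qquad\text{for all }t\in\R.
\end{align}
The statement of the theorem is unaffected. Here the dual objective is unbounded along $\phi(1)=\phi(2)=(t,0)^\top$, $t>0$, where it equals $2(2-\delta)t$.
\end{example}

\begin{example}[A Euclidean tolerance]
The proof of Theorem~\ref{thm:main} also reaches problems to which Slater's theorem does not apply. Take $p=q=2$ in Remark~\ref{rmk:general}, with $d=1$, $c=(2,0)$, and $\delta=\sqrt2$. The constraint $(x-2)^2+x^2\leq2$ forces $x=1$, so the primal and dual values both equal $1+\lambda/2$. By Step \textit{(ii)}, a dual maximizer $\phi$ would satisfy $J_\phi=1$, $r=(1,1)$, and $\langle\phi,r\rangle=\sqrt2\,\|\phi\|_2$. The last equation makes $\phi$ constant, which gives $J_\phi=0$. Thus there is no dual maximizer at this $\delta$, although Step \textit{(iii)} finds one at every $\delta+\varepsilon$.
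\end{example}

\appendix

\section{Proofs from Section 3}\label{sec:appendix}

\begin{proof}[Proof of Proposition~\ref{prop:attainment}]
We first recall Carath\'eodory's classical argument that a finitely generated cone is closed. Write a point of the cone as a positive combination of as few generators as possible. These generators are linearly independent, since otherwise we could subtract a multiple of a linear relation until a coefficient vanished. The cone is thus a finite union of images of closed orthants under injective linear maps, and so it is closed.

Put $g(\phi)=\langle\phi,c\rangle-\delta\|\phi\|_1$ and $T(\phi)=(B^\top\phi,g(\phi))$. On each closed orthant $T$ agrees with a linear map. Its image is therefore a finite union of finitely generated cones, and is closed.

By~\eqref{eq:weak}, $M=\sup D_\delta$ is finite. Since $D_\delta(0)=0$, there is a maximizing sequence $(\phi_k)$ with $D_\delta(\phi_k)\geq0$, that is, with $Q(\phi_k)\leq g(\phi_k)$. The inequality $(s/2-w(e))_+\leq(s-w(e))_+/2$ gives $Q(\phi_k/2)\leq Q(\phi_k)/4$, and hence
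\begin{align}
M\geq D_\delta(\phi_k/2)\geq\tfrac12 g(\phi_k)-\tfrac14Q(\phi_k)\geq\tfrac14g(\phi_k).
\end{align}
So $0\leq Q(\phi_k)\leq g(\phi_k)\leq4M$, and the sequence $T(\phi_k)$ is bounded. A subsequence converges to a point $T(\phi^\ast)$ of the image. As $D_\delta(\phi)$ is a continuous function of $T(\phi)$, we obtain $D_\delta(\phi^\ast)=M$.
\end{proof}

\end{document}
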